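# Rational-Weight Transformers and a Finite Certificate for their Injectivity on Graphs and Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

With almost all real weights, graph neural networks match the 1-dimensional Weisfeiler–Leman (1-WL) test and language models are injective on prompts. Stored weights are rational, so neither result applies to any particular trained model. We ask whether the same guarantees can be certified from given weights, and prove that they can if Schanuel's conjecture holds. We work in exact arithmetic with the standard transformer block, consisting of RMSNorm, softmax attention, SwiGLU and residual connections. Our certificate is a finite list of non-degeneracy conditions, checked by a polynomial-time computation and one forward pass on a single token. Every graph transformer with an attention sink that passes this test matches 1-WL round for round on all graphs. Every LLaMA-style decoder that passes it is injective on prompts of all lengths. In fact, the values of one logit on distinct prompts are algebraically independent, one next-token probability determines the prompt, and the likelihood of a corpus determines the corpus. Without the conjecture, the results hold for all but countably many values of a single temperature parameter.

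## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish at most the vertices that 1-WL distinguishes (Xu et al., 2019; Morris et al., 2019). With non-polynomial analytic activations, almost every choice of real weights attains this bound (Amir et al., 2023; Bravo et al., 2024). A causal language model also passes messages, and its upper bound is injectivity on prompts. Nikolaou et al. (2026) show that this bound, too, is attained with probability one when the weights have a density.

The rational weights form a null set, and they can behave differently. For instance, a sum of scalar label embeddings determines the multiset of labels for almost all real embeddings. With two or more labels, it does so for no rational ones. Kojelis and Lutz (2026) address this gap for GNNs with one neuron per message-passing layer. Assuming Schanuel's conjecture, they show that these match 1-WL for a purpose-built initialization and a range of positive rational weights.

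The networks in use are wide, contain attention and normalization, and have weights that training has chosen. This article asks: *Given such a network, can a finite test on its weights guarantee that it attains the upper bound on all inputs?*

We give such a test for the transformer block of LLaMA (Touvron et al., 2023). It covers language models with rotary position embeddings and a start token, as well as graph transformers with neighborhood attention and an attention sink. Random rational weights of sufficient bit length pass with high probability. Under Schanuel's conjecture, the scalar outputs of a network that passes are algebraically independent across all inputs that the architecture can distinguish.

Two difficulties are absent from the one-neuron case. The arguments of the exponentials satisfy many linear relations, since a gated layer has more neurons than inputs. Also, normalization and averaging mix the independent numbers that earlier layers have produced.

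Our proof turns normalization into the source of independence. Schanuel's conjecture lets us regard the state $h$ after a sublayer as a vector of rational functions in independent variables. We let these variables degenerate so that all gates and heads saturate except one. The quantity $|h|^2+\varepsilon$ under the square root of RMSNorm then becomes a function of one variable with two simple non-real zeros. These zeros show that different inputs give independent square roots. Dividing by them makes the arguments of the next sublayer independent across inputs, and the argument repeats.

**Related Work.** The use of Schanuel's conjecture layer by layer to prove injectivity is due to Kojelis and Lutz (2026). The underlying freeness of towers of exponentials goes back to Macintyre (1991). Khalife and Basu (2026) treat trees of depth two unconditionally. Hu et al. (2026) extend almost-sure injectivity to output distributions. Konda (2026) uses Laurent polynomials in exponentials of functions to study the identifiability of LLaMA-style decoders.

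Our degenerations are initial forms in the sense of tropical geometry (Maclagan and Sturmfels, 2015). That a start token lets attention count appears in Weiss et al. (2021). Our unconditional variant follows the method of Bays et al. (2010).

A recent preprint (arXiv:2612.19070) states that Schanuel's conjecture has now been proved, and attributes the proof to OpenAI. We have not examined that proof and keep the conjecture as an explicit hypothesis.

## 2 Preliminaries

**Abstract Algebra.** All fields are subfields of $\mathbb C$. Spans and subspaces are over $\mathbb Q$, and subspaces are finite-dimensional. The dot product is bilinear, and $|h|^2=h\cdot h$.

**Conjecture 1** (Schanuel). *If $z_1,\dots,z_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$.*

Fix an (inverse) temperature $\beta>0$ and put
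$$E(y)=e^{\beta y},\qquad \sigma(y)=\frac1{1+E(-y)}.$$
Standard networks have $\beta=1$. For a subspace $W\subseteq\mathbb C$, let $F_W$ be the algebraic closure of $\mathbb Q(E(W))$. Clearly $\operatorname{trdeg}F_W\le\dim W$. We call $W$ *closed* if $W\subseteq F_W$. We call $\beta$ *free* if $\operatorname{trdeg}F_W=\dim W$ for every closed $W$.

**Lemma 2.** *Schanuel's conjecture implies that $\beta=1$ is free. Unconditionally, all but countably many $\beta$ are free.*

The first statement follows by applying the conjecture to a basis of $W$. The second is proved in Appendix A.

**Lemma 3.** *Let $\beta$ be free, let $W$ be closed, and let $W'=W\oplus\Lambda\subseteq F_W$. Then $W'$ is closed. The images under $E$ of a basis of $\Lambda$ are algebraically independent over $F_W$, and the numbers $E(y)$, $y\in\Lambda$, are linearly independent over $F_W$.*

*Proof.* We have $W'\subseteq F_W\subseteq F_{W'}$, so $W'$ is closed. By freeness, $F_{W'}$ has transcendence degree $\dim\Lambda$ over $F_W$. It is algebraic over the field generated by $F_W$ and the images of a basis, so these images are independent. Finitely many distinct $y\in\Lambda$ give distinct Laurent monomials in the images of a suitable basis. ∎

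The next lemma is classical.

**Lemma 4.** *Let $f_1,\dots,f_n\in M^\times$, and suppose that no $f_i$ and no $f_if_j$ with $i\ne j$ is a square in the field $M$. Then $1,\sqrt{f_1},\dots,\sqrt{f_n}$ are linearly independent over $M$.*

*Proof.* They are eigenvectors for pairwise distinct characters of the Galois group of $M(\sqrt{f_1},\dots,\sqrt{f_n})/M$. ∎

**Graphs and Prompts.** Let $\Sigma$ be a finite alphabet. An input has ordinary vertices, labeled from $\Sigma$, and a *sink* $\bot$. Each ordinary vertex $v$ attends to a multiset $N[v]$, and each $u\in N[v]$ has an *offset* $m(v,u)$.

- For a finite labeled directed graph, $N[v]$ consists of the out-neighbors of $v$, one further copy of $v$, and $\bot$. All offsets are $0$.
- For a prompt $t_1\cdots t_n\in\Sigma^n$ with $n\ge1$, the vertices are $0,\dots,n$. Vertex $0$ is the start token $\bot$. We put $N[v]=\{0,\dots,v\}$ and $m(v,u)=v-u$.

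**Transformers and 1-WL.** Fix $H\ge2$ heads, an even head dimension $d'\ge2$, a width $d\ge2d'$, a number $D\ge d$ of neurons, and a rational $\varepsilon>0$. RMSNorm is
$$\nu(h)=\frac{\sqrt d\,h}{r(h)},\qquad r(h)=\sqrt{|h|^2+\varepsilon}.$$
Its learned gains are absorbed into the matrices that follow it. The rotary matrix $R$ rotates the $l$-th coordinate pair of $\mathbb R^{d'}$ by $\beta\theta_l$. The frequencies are algebraic, with $\theta_1>0$ and $\theta_1>\theta_l\ge0$ for $l>1$.

A *block* has rational weights $Q_\eta,K_\eta\in\mathbb Q^{d'\times d}$ and $V_\eta\in\mathbb Q^{d\times d}$ for $\eta\le H$, and $\alpha_k,\gamma_k,o_k\in\mathbb Q^d$ for $k\le D$. Here $V_\eta$ is the product of the output and value projections. Heads may share weights, as in grouped-query attention. With $x=\nu(h)$ and $z=\nu(g)$, the block maps states $h$ to states $h'$ by
$$s_\eta(v,u)=\frac{Q_\eta x(v)\cdot R^{m(v,u)}K_\eta x(u)}{\sqrt{d'}},$$
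$$g(v)=h(v)+\sum_{\eta}\frac{\sum_{u\in N[v]}E(s_\eta(v,u))\,V_\eta x(u)}{\sum_{u\in N[v]}E(s_\eta(v,u))},$$
$$h'(v)=g(v)+\sum_k\sigma(\alpha_k\cdot z(v))\,(\alpha_k\cdot z(v))\,(\gamma_k\cdot z(v))\,o_k .$$

A *network* consists of embeddings $h^{(0)}(a)\in\mathbb Q^d$ for $a\in\Sigma$ and $L\ge1$ blocks, which compute $h^{(1)},\dots,h^{(L)}$. In a *graph transformer*, the vector $x(\bot)\in\mathbb Q^d$ of each block is a weight. In a *decoder*, $\bot$ has a rational embedding and is updated like any other token.

The *type* of level $0$ of an ordinary vertex is its label. Its type of level $i$ consists of its type of level $i-1$ and the multiset of pairs
$$\big(m(v,u),\ \text{type of level }i-1\text{ of }u\big),\qquad u\in N[v].$$
The sink always has type $\bot$. The state $h^{(i)}(v)$ depends only on the type of level $i$, so we write states as functions of types. For graphs, types of level $i$ are the colors $\mu^{(i)}$ of $i$-round 1-WL (color refinement). For prompts and $i\ge1$, they correspond bijectively to the prefixes $t_1\cdots t_v$.

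## 3 Matching the upper bound with given weights

Our main result concerns *non-degenerate* networks, which we define after stating it.

**Theorem 5.** *Let $\beta$ be free; for instance, let $\beta=1$ and assume Schanuel's conjecture. Take any non-degenerate network with $L$ blocks and any non-zero $w\in\mathbb Q^d$. Then the numbers*
$$\operatorname{out}(c)=w\cdot\nu(h^{(L)}(c)),$$
*where $c$ ranges over all types of level $L$, are algebraically independent over $\mathbb Q$. In particular:*

1. *In a graph transformer, two vertices of any two graphs have the same output if and only if they have the same color $\mu^{(L)}$. Two graphs have the same sum of outputs if and only if they have the same multiset of colors $\mu^{(L)}$.*
2. *In a decoder, the output at the last token is an injective function on prompts of all lengths.*

For a decoder, fix vectors $w_t\in\mathbb Q^d$, $t\in\Sigma$, that are not all equal. The probability $P(t\mid c)$ of token $t$ after the prompt $c$ is proportional to $E(w_t\cdot\nu(h^{(L)}(c)))$. A *document* is a non-empty word followed by a designated end token that occurs nowhere else in it. A *corpus* is a finite multiset of documents. Its *likelihood* is the product of the probabilities of all its tokens given their prefixes.

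**Corollary 6.** *Let $\beta$ be free. For every non-degenerate decoder and every token $t$, the map $c\mapsto P(t\mid c)$ is injective. Distinct corpora have distinct likelihoods.*

We now give the certificate. A network is *non-degenerate* if it satisfies (N1)–(N4). The first two conditions apply to every block.

- **(N1)** For $\eta\ne\eta'$, the $2d'$ rows of $Q_\eta$ and $Q_{\eta'}$ are linearly independent. For all $\eta$, $V_\eta\ne0$ and $K_\eta x(\bot)\ne0$.
- **(N2)** The $\alpha_k$ are pairwise linearly independent, the $\gamma_k$ are non-zero, and the $o_k$ span $\mathbb Q^d$.

The other two concern only the first block, where $x(a)=\nu(h^{(0)}(a))$.

- **(N3)** For $a\in\Sigma$, let $\Delta_a$ be the $H\times d$ matrix with rows $V_\eta(x(a)-x(\bot))$. No row is zero, the vectors $\Delta_a\alpha_k$, $k\le D$, are pairwise linearly independent, and all $\Delta_a\gamma_k$ are non-zero.
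- **(N4) for decoders.** Read the first two coordinates of $Q_\eta x(a)$ and $K_\eta x(b)$ as complex numbers $\hat q_\eta(a)$ and $\hat k_\eta(b)$. The $H|\Sigma|$ numbers $\overline{\hat q_\eta(a)}\,\hat k_\eta(\bot)$ are pairwise linearly independent over $\mathbb R$. For each $\eta$, the numbers $\hat k_\eta(b)$, $b\in\Sigma$, are non-zero and distinct.
- **(N4) for graph transformers.** For no non-empty $S\subseteq\Sigma$ is $\prod_{a\in S}r(h^{(0)}(a))^2$ a square in $\mathbb Q(\sqrt d,\sqrt{d'})$. For all $a,b\in\Sigma$, the scores $s_\eta(a,b)$ and $s_\eta(a,\bot)$ are non-zero, and their $H$ ratios are distinct.

**Proposition 7.** *The conditions are decidable in polynomial time, with the possible exception of $K_\eta x(\bot)\ne0$ in blocks $2,\dots,L$ of a decoder. Whenever that condition holds, it can be confirmed by evaluating the decoder on the single token $\bot$ in interval arithmetic.*

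*If the weights are drawn independently and uniformly from a finite set $A\subseteq\mathbb Q$, a decoder is non-degenerate with probability at least $1-\operatorname{poly}(d,D,H,L,|\Sigma|)/|A|$. For a graph transformer and $A=\rho\cdot\{-N,\dots,N\}$ with fixed rational $\rho>0$, the probability tends to $1$ as $N\to\infty$.*

The proof is in Appendix B. The sink cannot be dropped. Without it, the prompts $t$ and $tt$ collide for all weights, as do vertices of uniformly labeled regular graphs of different degrees.

From now on $\beta$ is free. The next lemma makes precise what it means to saturate all exponentials but one.

**Lemma 8.** *Let $W$ be closed, $W\subseteq W'\subseteq F_W$, and $M=F_W(E(W'))$. Let $\delta\in W'\setminus W$, and let $\ell:W'\to\mathbb R$ be $\mathbb Q$-linear with kernel $W+\mathbb Q\delta$. Then $T=E(\delta)$ is transcendental over $F_W$. Moreover, there is a homomorphism $\lim$ from a subring of $M$ to $F_1=F_W(E(\mathbb Q\delta))$ with the following properties.*

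1. *It is the identity on $F_1$, and $\lim E(y)=0$ when $\ell(y)<0$. Elements with non-zero limit are invertible in the subring.*
2. *If $\lim f\in F_W(T)$ has a simple zero at some $T=\xi\ne0$, then $f$ is not a square in $M$.*

*Proof.* Write $W'=W\oplus\mathbb Q\delta\oplus\Lambda$. By Lemma 3, applied to $W$ and to $W+\mathbb Q\delta$, the number $T$ is transcendental over $F_W$ and the $E(y)$, $y\in\Lambda$, are linearly independent over $F_1$.

Since $\ell$ is injective on $\Lambda$, every non-zero finite sum $\sum_{y\in\Lambda}c_yE(y)$ with $c_y\in F_1$ has a unique leading term, the one with largest $\ell(y)$. Leading terms are multiplicative, so they extend to $M^\times$. The elements whose leading term $cE(y)$ has $\ell(y)\le0$ form, together with $0$, a valuation ring. Let $\lim$ be its residue map, which returns $c$ if $y=0$ and $0$ otherwise. This gives Point 1.

If $f=f_0^2$ has a non-zero limit, then $\lim f=(\lim f_0)^2$ is a square in $F_W(E(\delta/N))$ for some $N$. But a simple zero at $T=\xi\neq0$ gives simple zeros in the variable $E(\delta/N)$. This proves Point 2. ∎

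We call such a map a *limit at $\delta$ over $W$*. If $\delta,\delta_1,\dots,\delta_n$ are linearly independent modulo $W$, we may choose $\ell$ to be negative on $\delta_1,\dots,\delta_n$. To do so, extend the $\delta_i$ to a basis of $\Lambda$ and assign $\mathbb Q$-linearly independent negative values.

By Point 1, $\lim\sigma(\delta)=T/(1+T)$, and $\lim\sigma(y)\in\{0,1\}$ when $\ell(y)\ne0$. Likewise, if $\ell$ takes distinct values on the scores of a softmax average of vectors over $F_W$, the limit of the average is the vector whose score maximizes $\ell$.

Before turning to transformers, we illustrate the method on wide GNNs with sum aggregation and weights of arbitrary sign.

**Proposition 9.** *Consider a GNN of width $d\ge4$ with rational weights, given by $h^{(0)}(a)=\sigma(u_a)$ and*
$$h^{(i)}(v)=\sigma\Big(C_ih^{(i-1)}(v)+A_i\sum_{u\in N(v)}h^{(i-1)}(u)+b_i\Big),$$
*where $N(v)$ is the set of out-neighbors. Suppose that all the numbers $|u_a[k]|$ are non-zero and distinct. Suppose also that for all $i$ and $k\ne l$, rows $k$ and $l$ of $A_i$ and $C_i$ are four linearly independent vectors. Then $1$ and all coordinates $h^{(L)}(c)[k]$ of all colors $c$ are linearly independent over $\mathbb Q$. Hence each coordinate matches $L$-round 1-WL on vertices and on graphs.*

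*Proof.* Fix finitely many graphs. We maintain a closed $W\ni1$ and a field $F\supseteq W$ such that the current coordinates lie in $F_W$ and, together with $1$, are linearly independent over $F$.

Initially take $W=F=\mathbb Q$. As $\sigma(-y)=1-\sigma(y)$, it suffices to consider $1$ and the numbers $1/(1+T^m)$ for distinct integers $m>0$, where $T=E(1/N)$ is transcendental. Their expansions $1-T^m+\cdots$ show that they are independent.

For the step, let $y_k(c)$ be the $k$-th pre-activation at color $c$. Let $c$ have own color $a$ and $n_b$ neighbors of color $b$. The coefficient vector of $h(b)$ in $y_k(c)$ is $[b=a]\,C_i[k]+n_bA_i[k]$.

Consider a rational relation modulo $W$ between $y_k(c)$ and $y_l(c')$, where $(k,c)\ne(l,c')$. If $k\ne l$ or the own colors differ, the rows of $C_i$ force the relation to be trivial. Otherwise they force its coefficients to be opposite, and a color $b$ with $n_b\ne n'_b$ forces them to vanish.

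Let $W'$ be spanned by $W$ and all pre-activations. In a limit at $y_k(c)$, the number $\sigma(y_k(c))$ becomes $T/(1+T)$ and all other coordinates become constants. So the invariant holds with $W'$ and the field $F_W$. ∎

## 4 The Independence of Transformer Computations

We now prove Theorem 5. Fix finitely many inputs, and let $\mathcal C_i$ be the set of types of level $i$ of their ordinary vertices.

We first absorb the sink and the rotary matrix into a closed space $W_0$. For graph transformers, put $W_0=0$. For decoders, let $W_\bot\subseteq\mathbb R$ be spanned by the gate arguments $\alpha_k\cdot z(\bot)$ of all blocks and the coordinates of $\nu(h^{(L)}(\bot))$. The sink attends only to itself, so each of these numbers is algebraic over the exponentials of earlier ones. Thus $W_\bot$ is closed, and so is
$$W_0=W_\bot\oplus\operatorname{span}(\mathrm i\theta_1,\dots,\mathrm i\theta_{d'/2}).$$
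In both cases, $F_{W_0}$ contains the coordinates of every $x(\bot)$ and the entries of every power of $R$ that occurs.

The induction alternates between two statements. They concern the states $g(c)$ after the attention sublayer of block $i$, and the states $h(c)=h^{(i)}(c)$ after the whole block, for $c\in\mathcal C_i$.

**(A$_i$)** There are a closed $W\supseteq W_0$ and a field $M\subseteq F_W$ that contains $W$, $F_{W_0}$ and the coordinates of all $g(c)$, such that:

- $1$ and the numbers $r(g(c))$ are linearly independent over $M$;
- for each $c$, the $\alpha_k\cdot g(c)$ are pairwise linearly independent over $\mathbb Q$, and all $\gamma_k\cdot g(c)$ are non-zero.

**(B$_i$)** There are a closed $W\supseteq W_0$ and fields $F_{W_0}\subseteq F\subseteq M\subseteq F_W$ with $W\subseteq F$ and all $h(c)\in M^d$. For each $c$ there is an algebraically closed field $F_c\supseteq F$ that contains the coordinates of all $h(c')$ with $c'\ne c$, such that:

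- $1,h(c)[1],\dots,h(c)[d]$ are linearly independent over $F_c$;
- $r(h(c))$ does not lie in the compositum $F_cM$.

Both steps use one computation. Suppose that a vector $g$ has limit $(p+nTp')/(1+nT)$, where $p\ne p'$ are real vectors and $n$ is a positive integer. Then
$$\lim r(g)^2=\frac{\big|(p,\sqrt\varepsilon)+nT\,(p',\sqrt\varepsilon)\big|^2}{(1+nT)^2}.\tag{1}$$
The real vectors $(p,\sqrt\varepsilon)$ and $(p',\sqrt\varepsilon)$ are linearly independent. Hence the numerator is a real quadratic in $T$ without real zeros. So (1) has two simple non-real zeros, both of absolute value
$$\frac{r(p)}{n\,r(p')}.\tag{2}$$

We begin with the gated sublayer.

**Lemma 10.** *(A$_i$) implies (B$_i$).*

*Proof.* Take $W$ and $M$ from (A$_i$). Let $y_k(c)=\alpha_k\cdot z(c)\in F_W$, and let $Y(c)$ be the span of these gate arguments. We have $W\subseteq M$ and $Y(c)\subseteq M\,r(g(c))$. Therefore the sum
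$$W'=W\oplus\bigoplus_cY(c)$$
is direct. Put
$$F=F_W,\qquad M'=F(E(W')),\qquad W_c=W\oplus\bigoplus_{c'\ne c}Y(c'),\qquad F_c=F_{W_c}.$$
By Lemma 3, $W'$ and all $W_c$ are closed. We show that (B$_i$) holds with $W'$, $F$, $M'$ and the $F_c$. We can write
$$h(c)=g(c)+\sum_k\sigma(y_k(c))\,\rho_k(c)\,o_k,$$
where $\rho_k(c)=y_k(c)\,(\gamma_k\cdot z(c))\in F$ is real and non-zero. This gives the required containments.

Fix $c$ and $k$, and take a limit at $y_k(c)$ over $W_c$. No other gate argument of $c$ lies in $W_c+\mathbb Qy_k(c)$, so all other gates of $c$ have limit $0$ or $1$. Thus
$$\lim h(c)=\frac{p+Tp'}{1+T},\qquad p'-p=\rho_k(c)\,o_k,$$
with real $p$ and $p'$.

Suppose that $\lambda\in F_c^d$ and $\lambda\cdot h(c)\in F_c$. Then the limit of $\lambda\cdot h(c)$ does not depend on $T$, so $\lambda\cdot o_k=0$. This holds for all $k$, and (N2) gives $\lambda=0$.

Finally, choose $k$ with $o_k\ne0$. By (1) and Lemma 8, $r(h(c))^2$ is not a square in $F_c(E(W'))=F_cM'$. ∎

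We turn to attention. A type $c\in\mathcal C_i$ consists of its own type $a\in\mathcal C_{i-1}$ and a set of *entries* $j=(m,b)$ with multiplicities $n_j\ge1$. There is always an entry $(0,a)$. There is exactly one sink entry $j_\bot$, which has multiplicity $1$; write $|c|$ for its offset. The score $s_\eta(a,j)$ and the value $v_\eta(j)=V_\eta x(b)$ depend only on the displayed arguments. For a non-sink entry $j$, put
$$\delta_\eta(c,j)=s_\eta(a,j)-s_\eta(a,j_\bot).$$
We say that the scores are *separated modulo $W$* if the following hold for all $c$ and $\eta$.

- **(S1)** The numbers $\delta_\eta(c,j)$, for the non-sink entries $j$ of $c$, are linearly independent modulo $W$.
- **(S2)** Let $j$ be a non-sink entry of $c$. Let $c'$ have own type $a'$, distinct entries $j',j''$, and $|c'|\le|c|$. If
$$s_{\eta'}(a',j')-s_{\eta'}(a',j'')\equiv\kappa\,\delta_\eta(c,j)\pmod W\tag{3}$$
for some $\kappa\in\mathbb Q$, then $\eta'=\eta$, $a'=a$ and $\{j',j''\}=\{j,j_\bot\}$.

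Note that (S1), applied to $c'$, forces $\kappa\ne0$ in (3).

**Lemma 11.** *Let $W\supseteq W_0$ be closed, and let $F_W$ contain the coordinates of the states $h(a)$ that enter block $i$. Suppose that the scores are separated modulo $W$, and that $v_\eta(j)\ne v_\eta(j_\bot)$ for all heads and non-sink entries. Let $W'$ be spanned by $W$ and the scores, and let $M'=F_W(E(W'))$.*

*Then $W'$ and $M'$ satisfy (A$_i$), except possibly for its second item. Moreover, if $c$ has own type $a$, and $\lambda\in\mathbb Q^d$ satisfies $\lambda\cdot g(c)=0$, then:*

1. *$\lambda\cdot V_\eta(x(a)-x(\bot))=0$ for all $\eta$;*
2. *$\lambda\cdot\big(h(a)+\sum_\eta v_\eta(j_\eta)\big)=0$ for some entries $j_1,\dots,j_H$ of $c$.*

*Proof.* The scores and the coordinates of the values lie in $F_W$. Hence $W'$ is closed, and the containments in (A$_i$) hold.

Fix $c$, a head $\eta$ and a non-sink entry $j$. Take a limit at $\delta_\eta(c,j)$ over $W$. By (S1), we can choose $\ell$ to be negative on $\delta_\eta(c,j')$ for all other non-sink entries $j'$ of $c$. The output of head $\eta$ then has limit
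$$\frac{v_\eta(j_\bot)+n_jT\,v_\eta(j)}{1+n_jT}.$$
In every other head $\eta'$, (S2) with $c'=c$ shows that $\ell$ takes distinct values on the scores of distinct entries. So the output of that head has limit $v_{\eta'}(j_{\eta'})$, where $j_{\eta'}$ is the maximizing entry. Altogether,
$$\lim g(c)=\frac{p+n_jTp'}{1+n_jT},$$
where
$$p=h(a)+v_\eta(j_\bot)+\sum_{\eta'\ne\eta}v_{\eta'}(j_{\eta'}),\qquad p'-p=v_\eta(j)-v_\eta(j_\bot)\ne0 .$$
If $\lambda\cdot g(c)=0$, then $\lambda\cdot p=\lambda\cdot p'=0$. Taking $j=(0,a)$ gives Points 1 and 2.

By (1) and Lemma 8, $r(g(c))^2$ is not a square in $M'$. In view of Lemma 4, it remains to show the same for $r(g(c))^2r(g(c'))^2$ when $c\ne c'$. There are two cases.

First suppose that $c$ and $c'$ have the same own type and the same set of entries. Choose a non-sink entry $j$ whose multiplicities $n_j$ and $n'_j$ differ. The limit above applies to both types, with the same $p$ and $p'$. By (2), the zeros of the two factors have different absolute values. Their poles are real. So the limit of the product has a simple non-real zero, and Lemma 8 applies.

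Otherwise, we can name the two types so that $|c'|\le|c|$ and one of the following holds:

- the own types differ;
- the sink entry of $c$ is not an entry of $c'$;
- some non-sink entry $j$ of $c$ is not an entry of $c'$.

Use the limit above with this $j$, or with any $j$ in the first two situations. By (S2), $\ell$ takes distinct values on the scores within each head of $c'$. Hence $\lim g(c')$ is a constant real vector, and $\lim r(g(c'))^2$ is a positive constant. Again the limit of the product has a simple non-real zero. ∎

In all blocks after the first, separation comes from the square roots in (B$_{i-1}$).

**Lemma 12.** *For $i\ge2$, (B$_{i-1}$) implies (A$_i$).*

*Proof.* Take $W$, $F$, $M$ and the $F_a$ from (B$_{i-1}$), and write $r_a=r(h(a))$. The field $F_aM$ contains all $r_b$ with $b\ne a$, but not $r_a$. Hence the products $r_S=\prod_{a\in S}r_a$, for $S\subseteq\mathcal C_{i-1}$, are linearly independent over $M$. We may therefore speak of the *$S$-component* of an element of $\bigoplus_SMr_S$. Elements of $W$ have only an $\emptyset$-component.

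For a type with own type $a$, the offset of an entry $(m,b)$ is determined by $a$ and $b$. Indeed, it is $0$ for graphs and a difference of prefix lengths for prompts. We thus write $s_\eta(a,b)$ for its score. We claim that, for $b\notin\{a,\bot\}$,
$$s_\eta(a,\bot)\in M^\times r_a,\qquad s_\eta(a,b)\in M^\times r_ar_b,\qquad s_\eta(a,a)\in M.\tag{4}$$
Only the non-vanishing needs proof. The matrix $B=Q_\eta^{\mathsf T}R^mK_\eta$ has entries in $F$. By (N1), $Bx(\bot)\ne0$, and in particular $B\ne0$. The independence of the coordinates of $h(b)$ then gives $Bh(b)\ne0$. Both $Bx(\bot)$ and $Bh(b)$ lie in $F_a^d$, so their dot products with $h(a)$ are non-zero. This proves (4).

For (S1), consider a rational combination of the $\delta_\eta(c,j)$ that lies in $W$. Its $\{a,b\}$-components show that the coefficients of the entries with $b\ne a$ vanish. Its $\{a\}$-component then shows that the remaining coefficient vanishes.

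For (S2), assume (3). The right-hand side has a non-zero $\{a\}$-component. On the left, only a sink score has a component indexed by a singleton. Thus $a'=a$ and, after possibly exchanging $j'$ and $j''$, we have $j''=j_\bot$. Comparing the components indexed by two-element sets gives $j'=j$. So
$$s_{\eta'}(a,j)-s_{\eta'}(a,j_\bot)\equiv\kappa\big(s_\eta(a,j)-s_\eta(a,j_\bot)\big)\pmod W.\tag{5}$$
The $\{a\}$-component of (5) and the independence of the coordinates of $h(a)$ yield
$$Q_{\eta'}^{\mathsf T}R^{|c|}K_{\eta'}x(\bot)=\kappa\,Q_\eta^{\mathsf T}R^{|c|}K_\eta x(\bot).$$
By (N1), this forces $\eta'=\eta$.

Since $V_\eta\ne0$, some coordinate of $V_\eta x(b)$ has a non-zero $\{b\}$-component. Hence $V_\eta x(b)\ne V_\eta x(\bot)$, and Lemma 11 applies.

Finally, suppose that $\lambda\in\mathbb Q^d$ and $\lambda\cdot g(c)=0$. The $\emptyset$-component of Point 2 of Lemma 11 shows that $\lambda\cdot h(a)\in F$, so $\lambda=0$. Together with (N2), this gives the second item of (A$_i$). ∎

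In the first block, separation comes from the certificate.

**Lemma 13.** *(A$_1$) holds.*

*Proof.* It suffices to show that the scores are separated modulo $W_0$. Then Lemma 11 applies, because the rows of the $\Delta_a$ are non-zero. Its Point 1 says that $\lambda\cdot g(c)=0$ implies $\Delta_a\lambda=0$, so (N3) gives the second item of (A$_1$).

For graph transformers, $W_0=0$. Take $M=\mathbb Q(\sqrt d,\sqrt{d'})$. By (N4) and Lemma 4, the products $r_S$, $S\subseteq\Sigma$, are linearly independent over $M$, and (4) holds. These facts were all that the proof of Lemma 12 used to establish (S1) and to reduce (3) to (5). Now (5) is an equality, and the two scores on each side lie in different components. Hence
$$\frac{s_{\eta'}(a,j)}{s_{\eta'}(a,j_\bot)}=\frac{s_\eta(a,j)}{s_\eta(a,j_\bot)},$$
and (N4) gives $\eta'=\eta$.

For decoders, Lemma 3 shows that the numbers $E(\mathrm i\omega)$, for $\omega\in\operatorname{span}(\theta_1,\dots,\theta_{d'/2})$, are linearly independent over $F_{W_\bot}$. The score $s_\eta(a,(m,b))$ is a combination of them with algebraic coefficients and frequencies $\omega=\pm m\theta_l$. For $m\ge1$, its largest frequency is $m\theta_1$, with coefficient
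$$\frac{\overline{\hat q_\eta(a)}\,\hat k_\eta(b)}{2\sqrt{d'}}\ne0 .$$
A rational combination of scores is real. If it lies in $W_0$, it therefore lies in $W_\bot\subseteq F_{W_\bot}$, and its coefficients at all non-zero frequencies vanish.

A non-trivial combination of the $\delta_\eta(c,j)$ involves the scores of at least two entries of $c$. The offsets of the entries are distinct. So the largest offset $m$ involved is positive, and the frequency $m\theta_1$ survives. This proves (S1).

Now assume (3). The right-hand side contains the frequency $|c|\theta_1$. As $|c'|\le|c|$, one of $j',j''$ must be the entry $(|c|,\bot)=j_\bot$, say $j''$. Comparing coefficients at this frequency gives
$$\overline{\hat q_{\eta'}(a')}\,\hat k_{\eta'}(\bot)=\kappa\,\overline{\hat q_\eta(a)}\,\hat k_\eta(\bot).$$
By (N4), $(\eta',a')=(\eta,a)$ and $\kappa=1$. Thus $s_\eta(a,j')\equiv s_\eta(a,j)$, and the largest frequencies show that $j$ and $j'$ have the same offset. If it is $0$, both entries are $(0,a)$. If it is positive, their tokens have the same value of $\hat k_\eta$ and are equal by (N4). This proves (S2). ∎

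*Proof of Theorem 5.* Lemmas 13, 10 and 12 give (B$_L$) for every finite set of inputs. For $c\in\mathcal C_L$, the number $w\cdot h(c)$ is a non-zero element of $M$, while $r(h(c))\notin F_cM$. Hence $\operatorname{out}(c)\notin F_c$. The field $F_c$ is algebraically closed and contains $\operatorname{out}(c')$ for all $c'\ne c$. So no output is algebraic over the others, which is algebraic independence.

In particular, distinct types have distinct outputs, and a sum of outputs determines the multiplicity of each type. Points 1 and 2 follow from the description of types in Section 2. ∎

*Proof of Corollary 6.* Take (B$_L$) for finitely many prompts, and let $N$ be a common denominator of the $w_t$. The coordinates of $\nu(h(c))$ are linearly independent and lie in $Mr(h(c))$. As in Lemma 12, $1$ and the $r(h(c))$ are linearly independent over $M\supseteq W$. So these coordinates, taken over all $c$, are linearly independent modulo $W$. By Lemma 3, the numbers
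$$X_{c,l}=E\big(\nu(h(c))[l]/N\big)$$
are algebraically independent over $F_W$. In these variables,
$$P(t\mid c)=\frac{X_c^{Nw_t}}{Z_c},\qquad Z_c=\sum_{t'\in\Sigma}X_c^{Nw_{t'}}.$$
The Laurent polynomial $Z_c$ has at least two terms. Thus $P(t\mid c)$ is a non-constant function of variables that belong to $c$ alone, which proves the first statement.

The probabilities of first tokens lie in $F_W^\times$, by the choice of $W_\bot$. Up to a unit of the Laurent polynomial ring over $F_W$, the likelihood of a corpus is therefore $\prod_cZ_c^{-n(c)}$. Here $n(c)$ counts the documents that have $c$ as a proper prefix. The $Z_c$ are non-units in disjoint sets of variables, so unique factorization shows that the likelihood determines all $n(c)$.

The document consisting of $c$ and the end token occurs exactly $n(c)-\sum_tn(ct)$ times, where $t$ ranges over the other tokens. Hence the likelihood determines the corpus. ∎

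## 5 Conclusions

Under Schanuel's conjecture, a finite check of the weights guarantees that a transformer attains its upper bound on infinitely many inputs. At a random temperature, the same check suffices unconditionally.

The results concern exact evaluation with the stored weights. They give no lower bound on the distance between outputs, and no fixed-precision output can be injective on infinitely many inputs. The conditions are sufficient, and we do not claim that they are necessary. We have not run the test on a released model. Blocks with query-key normalization, expert routing or GELU gates are not covered, and it would be interesting to find certificates for them.

## Appendix

### A Full proof of Lemma 2

We use two published results.

- **Kirby (2010).** For every $\beta$ outside the countable field of exponentially algebraic numbers, there is a derivation $\partial$ of $\mathbb C$ with $\partial\beta\ne0$ and $\partial e^y=e^y\,\partial y$ for all $y$.
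- **Ax (1971, Theorem 3).** Let $\partial$ be such a derivation and $k=\ker\partial$. If $n\ge1$ and $y_1,\dots,y_n$ are $\mathbb Q$-linearly independent modulo $k$, then $k(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $k$.

Take such $\beta$ and $\partial$. The field $k$ is algebraically closed and closed under exponentiation. Let $W$ be closed, let $U=\{u\in W:\beta u\in k\}$, and let $u_1,\dots,u_n$ be a basis of a complement of $U$ in $W$. The algebraic closure $k'$ of $k(E(u_1),\dots,E(u_n))$ contains $F_W$, and hence $W$.

The field $k'(\beta)$ has transcendence degree at least $n+1$ over $k$. For $n=0$ this holds because $\beta\notin k$. For $n\ge1$ it follows from Ax's theorem applied to the $\beta u_i$. Thus $E(u_1),\dots,E(u_n),\beta$ are algebraically independent over $k$, and in particular $\beta\notin k'$.

A non-zero $u\in U$ would give $\beta=(\beta u)/u\in k'$. So $U=0$, and $\operatorname{trdeg}F_W=n=\dim W$. ∎

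### B Proof of Proposition 7

Apart from the stated exception and the condition on squares, there are polynomially many rank and equality tests. Each takes place in an extension of $\mathbb Q$ by a bounded number of square roots, and so takes polynomial time.

For the condition on squares, recall that a rational number is a square in $\mathbb Q(\sqrt d,\sqrt{d'})$ exactly when its product with one of $1,d,d',dd'$ is a rational square. Factor refinement (Bach et al., 1993) writes finitely many positive rationals, in polynomial time, as products of powers of pairwise coprime integers. Discard those integers that are perfect squares. The condition then becomes linear algebra on the exponent vectors modulo $2$.

The vectors $K_\eta x(\bot)$ are computed from the weights by arithmetic, square roots and exponentials. If they are non-zero, interval arithmetic of sufficient precision confirms this.

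For the probability bounds, we use the Schwartz–Zippel lemma: a non-zero real polynomial of degree $s$ vanishes with probability at most $s/|A|$.

First expose the embeddings and the sink vector of the first block. Except with probability $O(|\Sigma|^2/|A|)$, the vectors $x(a)$, $a\in\Sigma\cup\{\bot\}$, are pairwise linearly independent. Fix such a choice. By varying the other weights, we can prescribe arbitrarily:

- the rows of any one matrix $\Delta_a$;
- any two distinctly indexed queries $Q_\eta x(a)$ and $Q_{\eta'}x(a')$;
- in each head, the keys of any two distinct tokens.

Consequently, every requirement in (N3) and (N4), apart from the condition on squares, follows from the non-vanishing of a non-zero polynomial of degree at most $4$ in those weights. The requirements in (N1) and (N2) that do not involve $x(\bot)$ follow from the non-vanishing of minors of degree at most $d$.

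For the sink of a decoder, expose the blocks in order. Given $h(\bot)\ne0$, the vector $K_\eta x(\bot)$ is a non-zero linear function of $K_\eta$, and $g(\bot)$ is a non-zero affine function of the $V_\eta$. Given $g(\bot)\ne0$ and the $\alpha_k,\gamma_k$, the next state of $\bot$ is a non-zero affine function of the $o_k$. Each of these vectors vanishes with probability at most $1/|A|$. A union bound gives the claim for decoders.

For graph transformers, $K_\eta x(\bot)$ is a non-zero polynomial map of degree $2$ in the weights. It remains to treat the condition on squares. For non-empty $S\subseteq\Sigma$ and $\kappa\in\{1,d,d',dd'\}$, the polynomial
$$\kappa\prod_{a\in S}\big(\rho^2|u_a|^2+\varepsilon\big)$$
in the integer vectors $u_a$ is non-constant and squarefree. By the quantitative Hilbert irreducibility theorem (Cohen, 1981), a rational polynomial that is not a square takes square values on a set of integer points of density zero. There are finitely many pairs $(S,\kappa)$, so the failure probability tends to $0$. ∎
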